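# Centered Pseudoflows: Almost-Linear Total Time for Online Monotone Minimum Cut with Polynomial Capacities and for Bipartite Matching with One-Sided Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network with $n$ nodes and $m$ arcs undergoes $k$ changes, revealed one at a time. Each change raises a source-adjacent capacity, lowers a sink-adjacent capacity, or adds a node that has only outgoing arcs. For polynomially bounded integer capacities, we give a deterministic algorithm that maintains an exact minimum cut and the maximum-flow value in total time $(n+m+k)^{1+o(1)}$. The bounds of the parametric push-relabel and pseudoflow algorithms are at least of order $mn$. When the interior arcs have unit capacity and capacities change by one unit at a time, a Las Vegas extension maintains an explicit integral maximum flow within the same time bound, in expectation. In particular, a maximum bipartite matching can be maintained under one-sided node arrivals in expected total time $(n+m)^{1+o(1)}$, with $O(n\log^3 n)$ reassignments. This improves the $O(m\sqrt n)$ time of Bosek et al. (2014).

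*Subject classifications:* flow algorithms; parametric flow; pseudoflow; online matching; dynamic graph algorithms.

## 1. Introduction

The online parametric maximum-flow problem is to keep an optimal solution while the capacities of source-adjacent arcs increase and those of sink-adjacent arcs decrease. The changes are revealed one at a time, and each may depend on the answers already given. A close relative is online bipartite matching with reassignments. There, clients arrive with lists of acceptable servers, and the matching must be maximum after every arrival.

Gallo et al. (1989) showed that the push-relabel algorithm can keep its labels through monotone capacity changes, so that a whole sequence costs about as much as one run. Hochbaum (2008), who calls the task *simple sensitivity analysis*, established the same property for the pseudoflow algorithm. Her bound is $O(mn\log n+kn)$ for $k$ parameter values.

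A single maximum flow with polynomially bounded integer capacities now takes $m^{1+o(1)}$ time (Chen et al. 2022, van den Brand et al. 2023a). If the changes are known in advance, all the minimum cuts can be found by bisecting the sequence and contracting nodes (see Tarjan et al. 2006, Axiotis et al. 2021). Bisection is not available online. For capacitated networks, we know of no earlier online bound that improves by a polynomial factor on both $mn$ and $k$ separate computations.

Dynamic interior-point methods give almost-linear total time for a different question: *when* does the optimum of an incremental or decremental flow problem first cross a given threshold? (See van den Brand et al. 2023b, Chen et al. 2024, and van den Brand et al. 2024.) Several thresholds give an approximation. Maintaining the exact optimum under general arc insertions is conditionally hard (Dahlgaard 2016).

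For online matching, Bosek et al. (2014) obtained total time $O(m\sqrt n)$, then the offline bound of Hopcroft and Karp. Bernstein et al. (2019) proved that shortest augmenting paths cause only $O(n\log^2 n)$ reassignments, and they found these paths in $O(m\sqrt{n\log n})$ time. In the worst case, $\Omega(n\log n)$ reassignments are necessary (Grove et al. 1995). Short augmenting paths were thus known to exist, and the difficulty was to find them quickly.

We show that the online problems, like their offline versions, take almost-linear time. As in the pseudoflow algorithm, the source and sink capacities become node weights, and the cut is maintained without a feasible flow. Our pseudoflow, however, is kept near the analytic center of the pseudoflows that leave every node in deficit. An increase in weight is absorbed by the node's own deficit, a little at a time. After each portion, the minimum-ratio cycle data structure of Chen et al. (2024) restores centrality.

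The analysis rests on two facts about a pseudoflow that is centered only up to constant factors. First, a node can have a small deficit only if it belongs to the maximum closures of a slightly perturbed instance. This bounds the total number of portions, by a count in the spirit of the balanced server loads of Bernstein et al. (2019). Second, a random walk guided by the pseudoflow finds an augmenting path in time that the same count pays for. The walk adapts that of Goel et al. (2013) for regular bipartite graphs. Li (2026) also finds augmenting paths with a minimum-ratio data structure, at a cost of $n^{1+o(1)}$ per path.

Let $M=n+m+k$, where the size bounds are given in advance. Our results are as follows.

(1) For integer capacities bounded by a polynomial in $M$, a deterministic algorithm maintains the maximum-flow value and a minimum cut in total time $M^{1+o(1)}$ (Theorem 6.1).

(2) If, in addition, the interior arcs have unit capacity and every capacity change is by one unit, a Las Vegas algorithm maintains an explicit integral maximum flow in expected total time $M^{1+o(1)}$ (Theorem 7.1).

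(3) Under one-sided arrivals, a Las Vegas algorithm maintains a maximum bipartite matching in expected total time $(n+m)^{1+o(1)}$, with $O(n\log^3 n)$ reassignments (Theorem 8.1).

All three results hold when the changes are chosen adaptively.

Section 2 gives the model and the cited tools, and §3 reduces the problem to maximum closure. Section 4 introduces centered pseudoflows. The algorithm is described in §5 and analyzed in §6. Sections 7 and 8 treat explicit flows and matchings. Section 9 compares the method with the labeling algorithms and discusses its limits.

## 2. Preliminaries and Notations

The network has a source $s$, a sink $t$, and a set $V$ of other nodes. The set $A$ of *interior arcs* joins distinct nodes of $V$, with parallel arcs permitted. Each $v\in V$ has arcs $(s,v)$ and $(v,t)$, possibly of capacity zero. Capacities are denoted by $c$. A *change* is one of the following:

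- an increase of one capacity $c_{sv}$;
- a decrease of one capacity $c_{vt}$;
- the arrival of a node $v$ with $c_{sv}=0$, a capacity $c_{vt}$, and interior arcs from $v$ to existing nodes.

The numbers $n$, $m$ and $k$ are given upper bounds on $|V|$, $|A|$ and the number of changes, and $M=n+m+k\ge2$. Capacities are nonnegative integers bounded by a fixed polynomial in $M$, on whose degree the implicit constants may depend. Arithmetic operations, and the random choices in §§7–8, have unit cost.

For a vector $w$ on nodes, $w(S)=\sum_{v\in S}w_v$. A node set in a digraph is *closed* if no arc leaves it. A *circulation* is a real vector on the arcs, of any signs, with zero net inflow at every node. For lengths $\ell$, put $\|\Delta\|_\ell=\sum_e\ell_e|\Delta_e|$.

We use the following form of the feasibility theorem of Gale (1957). In a digraph with uncapacitated arcs and real node weights $b$, there is a nonnegative flow with net outflow at least $b_v$ at every node $v$ if and only if $b(S)\le0$ for every closed $S$.

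We also use the minimum-ratio cycle solver for fully dynamic graphs.

**Theorem 2.1 (Chen et al. 2024).** *For every constant $C$ there are $\gamma=N^{o(1)}$, $\gamma\ge1$, and a deterministic data structure as follows. It holds a directed multigraph with at most $N$ nodes and $N$ arcs, lengths $\ell_e$ and gradients $g_e$ with $\ell_e,|g_e|\in[N^{-C},N^C]$, and a circulation $h$, initially zero. Given parameters $q,\varepsilon\in[N^{-C},1]$, it supports three operations.*

- Set$(e,\ell_e,g_e)$ *inserts the arc $e$ or replaces its length and gradient.*
- Read$(e)$ *returns $h_e$.*
- Improve *either certifies that $g^\top\Delta\ge-\gamma q\|\Delta\|_\ell$ for every circulation $\Delta$, or adds to $h$ a circulation $\Delta$ with*
$$g^\top\Delta=-q\varepsilon,\qquad \|\Delta\|_\ell\le\varepsilon .$$
*In the second case it returns a list of arcs. The list includes every $e$ for which $h_e$ has moved by more than $\varepsilon/\ell_e$ since $e$ was last set or listed.*

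*Any $j$ calls of* Improve *list at most $\gamma j$ arcs in total, and any $j$ operations take $O(\gamma(N+j))$ time.*

The solver stores $h$ in dynamic trees, on a forest in which each arc has $N^{o(1)}$ copies. A single coordinate is read by summing over these copies.

## 3. The Parametric Cut Problem and the Maximum-Closure Problem

We use the selection graph of Rhys (1970). The digraph $H$ has node set $V\cup A$. For each interior arc $a=(u,v)$, it has two uncapacitated arcs $(a,u)$ and $(a,v)$. Its node weights are
$$w_a=c_a\quad(a\in A),\qquad w_v=c_{sv}-c_{vt}-\sum_{a\in A\text{ leaving }v}c_a\quad(v\in V).$$

**Lemma 3.1.** *Let $S^*$ be the largest closed set of maximum weight in $H$. Then $\{s\}\cup(S^*\cap V)$ is the largest source set of a minimum cut, and the maximum-flow value is $\sum_v c_{sv}-w(S^*)$.*

**Proof.** Fix $S\subseteq V$. A heaviest closed set that meets $V$ in $S$ consists of $S$ and all interior arcs with both ends in $S$. Its weight is $\sum_{v\in S}(c_{sv}-c_{vt})$ minus the capacity of the interior arcs leaving $S$. This equals $\sum_v c_{sv}$ minus the capacity of the cut with source set $\{s\}\cup S$. □

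The graph $H$ can be built from the empty graph, and kept current, by $O(M)$ events of two kinds: a weight increases, or a node arrives with arcs to existing nodes. When part of the network is added, its nodes in $V$ arrive first, isolated and with their full weights $w_v$. Its nodes in $A$ follow. No event adds an arc out of an existing node, so a closed set remains closed.

The algorithm maintains *accepted weights* $b\le w$ that never decrease and satisfy the following.

**Property 1.** *Every closed set $S$ has $b(S)\le0$.*

A closed set is *tight* if $b(S)=0$. A node is *strong* if it lies in a tight set, and *weak* otherwise. The terms are those of Hochbaum (2008), except that sets of zero excess count here as strong. By Property 1 and the identity $b(S\cup T)+b(S\cap T)=b(S)+b(T)$, the union of two tight sets is tight. A tight set stays tight as $b$ increases, so a strong node stays strong.

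**Lemma 3.2.** *Suppose that $b_v=w_v$ for every weak node $v$. Then the strong nodes form the largest closed set of maximum $w$-weight, and that weight is $\sum_v(w_v-b_v)$.*

**Proof.** For closed $S$ we have $w(S)=b(S)+(w-b)(S)\le\sum_v(w_v-b_v)$. Equality holds for the set of strong nodes. Equality also forces $S$ to be tight. □

## 4. A Centered Pseudoflow

Let $K\ge1$ and $1\le D\le M/n$ be integers. Until §7, the reader may take $K=D=1$. Define multiplicities
$$\omega_v=K(\deg_H(v)+D)\quad(v\in V),\qquad \omega_a=2K\quad(a\in A).$$
Thus every node of $H$ has $\omega_v\ge1$ and $\omega_v\ge K\deg_H(v)$, and multiplicities never decrease.

The *extended graph* $H^{\rm ext}$ adds a root $r$ and, for every node $v$ of $H$, $\omega_v$ parallel *deficit arcs* $(r,v)$. The first of these is called $e_v$. The extended graph is acyclic and has at most $N=7KM$ nodes and at most $N$ arcs. Let $U=M^{O(1)}$ bound the absolute values of all weights and accepted weights. Put
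$$p=\lceil\log_2N\rceil,\qquad \eta=\frac1{400pN^2},\qquad \mu=\frac{\eta}{12N^3},\qquad F=N(U+1).$$

**Definition 4.1.** A vector $f$ on the arcs of $H^{\rm ext}$ is a *centered pseudoflow* for $b$ if it satisfies Properties 2 and 3.

**Property 2.** *All entries of $f$ are positive, and the net inflow at every node $v\ne r$ is $\eta-b_v$.*

**Property 3.** *There are* levels *$y_v$, with $y_r=0$, such that*
$$\tfrac12\le f_e\,(y_v-y_u)\le2\qquad\text{for every arc }e=(u,v)\text{ of }H^{\rm ext}.$$

The term $\eta$ permits positive flows even when some sets are tight. Because $H^{\rm ext}$ is acyclic, Property 2 implies $f_e\le F$. Levels increase along arcs, and $1/(2f_{e_v})\le y_v\le2/f_{e_v}$. The levels serve only in the analysis and are never computed.

The next lemma relates the level of each individual node to an exact closure problem.

**Lemma 4.1.** *Let $f$ be centered and $\lambda>0$. If $y_i>8p/\lambda$, then $i$ belongs to every closed set of maximum $(b+\lambda\omega)$-weight.*

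**Proof.** Let $T$ be such a set, let $\bar T$ be its complement in $H$, and suppose that $i\in\bar T$. For $\tau>0$, put $X_\tau=\{v\in\bar T:y_v>\tau\}$. The set $\{v:y_v>\tau\}$ is closed, so $T\cup X_\tau$ is closed. The optimality of $T$ gives
$$\lambda\,\omega(X_\tau)\le-b(X_\tau).$$

By Property 2, the right-hand side is at most the flow on the arcs of $H^{\rm ext}$ that enter $X_\tau$. The tail $u$ of such an arc is not in $T$, because $T$ is closed. Hence $y_u\le\tau$, and
$$\lambda\sum_{v\in\bar T:\ y_v>\tau}\omega_v\ \le\sum_{e=(u,v):\ v\in\bar T,\ y_u\le\tau<y_v}f_e .$$

Multiply by $p\tau^{p-1}$ and integrate over $\tau>0$. Property 3 gives $f_e(y_v^p-y_u^p)\le2p\,y_v^{p-1}$, and at most $2\omega_v$ arcs enter $v$. Therefore
$$\lambda\sum_{v\in\bar T}\omega_vy_v^p\ \le\sum_{e=(u,v):\ v\in\bar T}f_e(y_v^p-y_u^p)\ \le\ 4p\sum_{v\in\bar T}\omega_vy_v^{p-1}.$$

Let $P=\sum_{v\in\bar T}\omega_vy_v^p$. By Hölder's inequality, the last sum is at most $N^{1/p}P^{1-1/p}\le2P^{1-1/p}$. Thus $y_i\le P^{1/p}\le8p/\lambda$, a contradiction. □

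**Corollary 4.1 (Recognizing strong nodes).** *Let $b$ be integral and satisfy Property 1, and let $f$ be centered. A strong node $v$ has $f_{e_v}\le1/(400pN)$. A weak node $v$ has $y_v\le8pN$ and $f_{e_v}\ge1/(16pN)$.*

**Proof.** No arc leaves a closed set. So every closed $S$ containing $v$ satisfies
$$f_{e_v}\le\eta|S|-b(S).\tag{1}$$
Taking $S$ tight proves the first claim.

If $v$ is weak, every closed set containing $v$ has $b(S)\le-1$. Its $(b+\omega/N)$-weight is then at most zero, the weight of the empty set. Some closed set of maximum $(b+\omega/N)$-weight therefore avoids $v$. Apply Lemma 4.1 with $\lambda=1/N$. □

## 5. The Description of the Algorithm

### 5.1. Centering

Centering follows the $\ell_1$ descent method of Chen et al. (2022). Define
$$\Phi(f)=\sum_e B(f_e),\qquad B(z)=\ln\frac Fz+\frac\mu z,\qquad \psi(z)=-B'(z)=\frac1z+\frac\mu{z^2}.$$
The function $B$ is nonnegative on $(0,F]$ and is $O(\log N)$ on $[\mu,F]$. Its second term keeps all intermediate values polynomially bounded.

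We use Theorem 2.1 on $H^{\rm ext}$ with $q=1/(4\gamma)$ and $\varepsilon=q/12$. The vector $f$ is represented as $h$ plus an explicit offset, so single entries can be read and altered. To *refresh* an arc $e$ is to store $\bar f_e\leftarrow f_e$ and call Set with $\ell_e=\psi(\bar f_e)$ and $g_e=-\ell_e$. Every arc that is inserted, or altered directly, is refreshed at once.

```
procedure center
  repeat
    call Improve and refresh every arc that it lists
  until Improve returns a certificate
```

Because $\ell_e\ge1/\bar f_e$, the inequality $|f_e-\bar f_e|\le\varepsilon\bar f_e$ holds before every call of Improve and at termination.

**Lemma 5.1.** *Suppose that* center *starts with Properties 1 and 2 and with all $f_e\ge\mu$. Then Property 2 is preserved, all lengths lie in $[N^{-O(1)},N^{O(1)}]$, and each circulation applied lowers $\Phi$ by at least $q\varepsilon/2$. At termination $f$ is centered and all $f_e\ge2N\mu$.*

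**Proof.** A circulation $\Delta$ applied by Improve has $|\Delta_e|\le\varepsilon\bar f_e$. Every $z$ between $f_e$ and $f_e+\Delta_e$ thus satisfies $|z-\bar f_e|\le2\varepsilon\bar f_e$. Hence $z>0$ and $|\psi(z)-\ell_e|\le6\varepsilon\ell_e$. It follows that
$$\Phi(f+\Delta)-\Phi(f)\le g^\top\Delta+6\varepsilon\|\Delta\|_\ell\le-q\varepsilon+6\varepsilon^2=-q\varepsilon/2 .$$
Initially $\Phi=O(N\log N)$, and always $\mu/f_e\le\Phi$ and $f_e\le F$. This proves termination and the bounds on the lengths.

At termination, give each arc the cost $g_e+\ell_e/4$ forward and $-g_e+\ell_e/4$ backward. The certificate says that no cycle has negative cost. Shortest-path potentials then give a vector $y$ with $y_r=0$ and $|y_v-y_u-\ell_e|\le\ell_e/4$ for all $e=(u,v)$. Since $|\psi(f_e)-\ell_e|\le3\varepsilon\ell_e\le\ell_e/16$, we obtain
$$\tfrac12\psi(f_e)\le y_v-y_u\le\tfrac32\psi(f_e).\tag{2}$$

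We next construct a vector $f^*$ that satisfies Property 2 and has all entries at least $\eta/N$. Take the flow on $H$ provided by Gale's theorem and add $\eta/N$ to every arc of $H$. The deficit arcs of $v$ must then supply at least $\eta-\deg_H(v)\eta/N\ge\omega_v\eta/N$. Divide the required amount equally among them.

As $f^*-f$ is a circulation, (2) yields
$$\frac{\eta}{2N}\sum_e\frac1{f_e}\ \le\sum_{e=(u,v)} f^*_e(y_v-y_u)=\sum_{e=(u,v)} f_e(y_v-y_u)\ \le\ \frac32N+\frac32\mu\sum_e\frac1{f_e}.$$
Because $3\mu/2\le\eta/(4N)$, this gives $\sum_e1/f_e\le6N^2/\eta=1/(2N\mu)$. So $f_e\ge2N\mu$ for all $e$. Then $1\le f_e\psi(f_e)\le4/3$, and (2) implies Property 3. □

### 5.2. Processing the Events

When $w_i$ increases, the algorithm calls raise$(i)$. The test for weakness is that of Corollary 4.1.

```
procedure raise(i)
  while b_i < w_i and i is weak do                       {a round}
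    target ← min{ w_i, b_i + max{1, ⌊f(e_i)/2⌋} }
    while b_i < target do                                {a portion}
      δ ← min{ target − b_i, f(e_i)/2 }
      b_i ← b_i + δ;   f(e_i) ← f(e_i) − δ
      center
```

When a node $u$ arrives in $H$, the algorithm calls arrive$(u)$. The new arcs include the deficit arcs needed for increased multiplicities.

```
procedure arrive(u)
  b_u ← min{w_u, 0}
  insert all new arcs of the extended graph, each with flow μ
  for each node v ≠ r incident to a new arc do
    adjust f(e_v) so that the net inflow at v is η − b_v
  center
  raise(u)
```

**Lemma 5.2.** *Every call of* center *satisfies the hypotheses of Lemma 5.1. At the start of each round and after each event, $b$ is integral and $f$ is centered. After each event, $b_v=w_v$ for every weak node $v$.*

**Proof.** We argue by induction, using the bound $f_e\ge2N\mu$ left by the previous call of center.

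Consider an arrival. Removing $u$ from a closed set leaves a closed set, and $b_u\le0$. So Property 1 persists. An old arc $e_v$ loses at most $N\mu$, and $e_u$ receives at least $\eta-N\mu$. All entries are therefore at least $\mu$.

Consider a round. Let $\theta$ be the target minus $b_i$ at its start, and let $S$ be a closed set containing $i$. If $\theta=1$, then $b(S)\le-\theta$, because $i$ is weak and $b$ is integral. If $\theta\ge2$, then $f_{e_i}\ge2\theta$, and (1) gives $b(S)\le1-2\theta\le-\theta$. Property 1 thus holds throughout the round.

Each portion preserves Property 2 and at most halves $f_{e_i}$. Each portion other than the last has $\delta\ge N\mu$, so the round ends, and it ends at an integer. Finally, raise$(i)$ stops only when $b_i=w_i$ or $i$ is strong, and strong nodes stay strong. □

By Lemmas 3.1, 3.2 and 5.2, the strong nodes give a minimum cut after every change.

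## 6. The Complexity of the Algorithm

The next lemma bounds the increases of the accepted weights, each weighted by the level at which it occurs.

**Lemma 6.1.** *Consider disjoint periods of the execution, each beginning with a centered pseudoflow produced by* center. *Suppose that during period $j$ the accepted weight of a node rises by $\delta_j$, and that this node has level $y^{(j)}$ when the period begins. Then*
$$\sum_j\delta_j\,y^{(j)}=O(N\log^2N).$$

**Proof.** For $\lambda>0$, let
$$W(\lambda)=\max\{(b+\lambda\omega)(S):S\text{ closed}\}.$$
This quantity never decreases over time, because $b$ and $\omega$ never decrease and closed sets remain closed. By Property 1, $0\le W(\lambda)\le\lambda N$.

Fix an integer $l$, and consider the periods with $2^l<y^{(j)}\le2^{l+1}$. Put $\lambda=8p/2^l$. By Lemma 4.1, the node raised in such a period belongs to a set attaining $W(\lambda)$ when the period begins. So $W(\lambda)$ grows by at least $\delta_j$ during the period. These periods therefore have $\sum\delta_j\le\lambda N$, and hence $\sum\delta_jy^{(j)}\le16pN$.

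All levels lie in $[1/(2F),2/\mu]$, so only $O(\log N)$ values of $l$ occur. □

**Corollary 6.1.** *The algorithm executes $O(N\log^2N)$ portions.*

**Proof.** Call a portion *large* if $\delta\ge f_{e_i}/4$ at its start. A large portion has $\delta y_i\ge1/8$, so Lemma 6.1 bounds the number of large portions.

Every portion of a round, except possibly the last, is large. If a round has just one portion and does not end with $b_i=w_i$, then $\delta=\max\{1,\lfloor f_{e_i}/2\rfloor\}$, and that portion is large too. The number of portions is thus at most twice the number of large ones, plus the $O(M)$ calls of raise. □

**Theorem 6.1.** *For integer capacities bounded by a polynomial in $M=n+m+k$, there is a deterministic algorithm that processes any online sequence of $k$ changes in total time $M^{1+o(1)}$. After each change, it reports the maximum-flow value and the nodes that have joined the largest source set of a minimum cut.*

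**Proof.** Take $K=D=1$. The potential $\Phi$ starts at zero and is never negative. It increases only when an arc is inserted or altered directly, and then by $O(\log N)$. Arrivals cause $O(N)$ such operations, and portions cause $O(N\log^2N)$.

By Lemma 5.1, Improve applies $O(\gamma^2N\log^3N)$ circulations in all. It also returns one certificate for each call of center. With the refreshes of listed arcs, Theorem 2.1 gives total time $O(\gamma^4N\log^3N)=M^{1+o(1)}$.

The flow value is obtained from the running sums $\sum_vc_{sv}$ and $\sum_v(w_v-b_v)$. By Corollary 4.1, a node is strong after a change exactly when $\bar f_{e_v}<1/(100pN)$. It suffices to inspect the nodes whose arc $e_v$ was refreshed during that change. □

## 7. Flow Recovery

The pseudoflow $f$ is fractional and implicit. We now use it to guide the repair of an explicit integral flow.

**Theorem 7.1.** *In the setting of Theorem 6.1, suppose that all interior arcs have capacity one and every capacity change is by one unit. Then a Las Vegas algorithm maintains an explicit integral maximum flow in expected total time $M^{1+o(1)}$. In every run it alters $O(M\log^3M)$ flow values in total. The changes may depend on all earlier outputs.*

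Put $Q=2NF/\eta$ and $\Lambda=4\ln Q$. Since $\Lambda=O(\log M+\log K)$, we can choose $K=\Theta(\log M)$ with $K\ge8\Lambda$.

Let $x$ be an integral maximum flow. For $a=(u,v)\in A$, define $\hat x_{(a,v)}=x_a$ and $\hat x_{(a,u)}=1-x_a$. Let $\rho_v$ be the number of arcs $e$ of $H$ incident to $v$ with $\hat x_e=1$. For $a\in A$ we have $\rho_a=1$. For $v\in V$, $\rho_v$ is the number of interior residual arcs leaving $v$.

The *guided walk* moves on $H$. An arc $e$ can be traversed forward with weight $f_e$ and backward with weight $\hat x_e$. Each move is chosen with probability proportional to its weight.

In terms of the network, two moves from $v\in V$ act as follows. The walk picks uniformly an interior residual arc leaving $v$. If this arc comes from $a\in A$ and leads to $v'$, the walk crosses it with probability $f_{(a,v')}/(f_{(a,v)}+f_{(a,v')})$. Otherwise it stays at $v$. With the residual arcs of each node kept in an array, a move costs $O(1)$ operations and calls of Read.

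**Lemma 7.1.** *Between changes, let $i\in V$ be a weak node whose sink arc is saturated by $x$. With probability at least $1/2$, the guided walk $v_0=i,v_1,\dots$ reaches a node with an unsaturated sink arc, and the first time $\sigma$ at which it does so satisfies*
$$\sum_{j<\sigma}\frac1{1+44\,y_i\,\rho_{v_j}/\omega_{v_j}}\le\Lambda .\tag{3}$$

**Proof.** Put $Y=11y_i$. By Corollary 4.1, $Y\le88pN$. A node $v$ of level at most $Y$ has $f_{e_v}\ge1/(176pN)$, so it is weak. Hence $b_v=w_v$. If $v\in V$, its source arc crosses a minimum cut and is saturated.

Let $R$ consist of the nodes of $H$ of level at most $Y$, excluding the nodes of $V$ with an unsaturated sink arc. Then $i\in R$. We analyze the walk until it first leaves $R$.

*Imbalance.* The net inflow of $\hat x$ at a node $a\in A$ is $-1$. At a node $v\in V$, it is the number of interior arcs leaving $v$, plus $x_{vt}-x_{sv}$. At every $v\in R$, the net inflow therefore equals $-w_v=-b_v$.

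Let $T_v$ and $I_v$ be the total weights of the moves out of $v$ and into $v$. Let $d_v$ be the total flow on the deficit arcs of $v$. For $v\in R$, Property 2 now gives $T_v-I_v=d_v-\eta$. Property 3 gives $d_v\ge\omega_v/(2y_v)\ge2\eta$. Hence
$$T_v-I_v\ \ge\ \frac{\omega_v}{4y_v}\ \ge\ \eta\qquad(v\in R).\tag{4}$$

Charge a *toll* $\alpha_v=1-I_v/T_v$ for each visit to $v\in R$. Because $\sum_vT_v\le2NF$, we have $1/Q\le\alpha_v\le1$.

*The total toll is small.* Let $E_L$ be the event that $v_0,\dots,v_L\in R$. For $v\in R$, define
$$\pi_L(v)=\mathbb E\Big[\mathbf 1\{E_L,\ v_L=v\}\,\exp\Big(\sum_{j=1}^L\alpha_{v_j}\Big)\Big].$$
We claim that $\pi_L(v)\le T_v/T_i$. This is clear for $L=0$. If it holds for $L$, summing over the moves into $v$ gives
$$\pi_{L+1}(v)\le e^{\alpha_v}I_v/T_i=e^{\alpha_v}(1-\alpha_v)\,T_v/T_i\le T_v/T_i .$$
By (4), $T_i\ge\eta$, and so $\sum_v\pi_L(v)\le Q$. In particular, $\Pr[E_L]\le Qe^{-L/Q}$. The walk thus leaves $R$ almost surely, at a time that we call $\sigma'$.

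Suppose that the total toll before time $\sigma'$ exceeds $\Lambda$. Then for some $L\le\Lambda Q$, the event $E_L$ occurs and $\sum_{j=0}^L\alpha_{v_j}>\Lambda$. By Markov's inequality and a union bound, this has probability at most
$$(\Lambda Q+1)\,Q\,e^{1-\Lambda}\le\tfrac14 .$$

*The walk rarely climbs.* A backward move lowers the level. For the move out of $v\in R$, Property 3 and (4) bound the expected next level by
$$y_v+\frac{2\deg_H(v)}{T_v}\ \le\ y_v+\frac{2\omega_v}{KT_v}\ \le\ y_v\Big(1+\frac{8\alpha_v}{K}\Big)\ \le\ y_v\,e^{\alpha_v/\Lambda}.$$
Therefore $Z_j=y_{v_j}\exp(-\sum_{l<j}\alpha_{v_l}/\Lambda)$, stopped at $\sigma'$, is a nonnegative supermartingale. It follows that $\Pr[Z_{\sigma'}\ge4y_i]\le1/4$.

*Conclusion.* With probability at least $1/2$, the total toll is at most $\Lambda$ and $Z_{\sigma'}<4y_i$. In that case $y_{v_{\sigma'}}<4e\,y_i<Y$. As $v_{\sigma'}\notin R$, its sink arc is unsaturated, and $\sigma=\sigma'$.

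Every $v\in R$ has $I_v\le\rho_v$. Indeed, $I_a=\rho_a$ for $a\in A$, and $I_v\le T_v=\rho_v$ for $v\in V$. By (4),
$$\alpha_v=\frac1{1+I_v/(T_v-I_v)}\ge\frac1{1+4Y\rho_v/\omega_v}.$$
The bound on the total toll now gives (3). □

**Proof of Theorem 7.1.** Compute an initial integral maximum flow in almost-linear time (van den Brand et al. 2023a), and run the algorithm of §5 with the above $K$. The arrival of a node leaves $x$ maximum, with zero flow on the new arcs. For a capacity change at node $i$, repair $x$ before passing the change to that algorithm. There are two cases.

*Node $i$ is weak.* We first find, for the old capacities, a residual path from $i$ to a node $j$ with an unsaturated sink arc. If $(i,t)$ is unsaturated, take the empty path. Otherwise use the guided walk. Since $\rho_v/\omega_v\le1/K$ and $K\ge8\Lambda$, inequality (3) implies
$$\sigma\le\Lambda+6y_i\le\Lambda+12/f_{e_i}.$$
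Run the walk for at most $\Lambda+12/f_{e_i}$ moves, and restart it if it gets stuck or fails within this limit. The expected number of attempts is at most two. Erasing the loops of the successful walk gives the path.

If $c_{si}$ increases, push one unit along $(s,i)$, the path, and $(j,t)$. The new flow is maximum, since the optimum rises by at most one.

If $c_{it}$ decreases and $(i,t)$ was unsaturated, do nothing. If it was saturated, lower $x_{it}$ by one and push that unit along the path and $(j,t)$. The value is unchanged, so the flow is maximum.

*Node $i$ is strong.* Here $i$ is on the source side of a minimum cut. An increase of $c_{si}$ does not affect that cut, so $x$ remains maximum. A decrease of $c_{it}$ lowers the capacity of the cut by one. In that case lower $x_{it}$ by one. Then follow flow-carrying interior arcs backward from $i$, emptying each, until a node with positive source flow is reached. Lower that flow by one. The result is feasible and its value equals the capacity of the cut.

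*Complexity.* When $i$ is weak, the subsequent call raise$(i)$ increases $b_i$ by exactly one. The limit on the length of the walk is at most $\Lambda+24y_i$. By Lemma 6.1, the limits sum in every run to
$$O(k\Lambda+N\log^2N)=O(M\log^3M).$$
This bounds the total length of the paths. The backward traces only empty arcs, so their total length exceeds this bound by at most $O(M)$.

Conditional on the entire past, the expected number of moves for a change is at most twice its limit. The expected total number of moves is thus $O(M\log^3M)$, also for adaptive changes. Theorem 2.1 and the proof of Theorem 6.1, with $N=O(M\log M)$, give the time bound. □

## 8. Online Bipartite Matching

In this problem, clients arrive one at a time, each with its edges to a set of servers. The bipartite graph is simple, with at most $n$ nodes and $m$ edges, where $1\le m\le n^2$. A *reassignment* moves a matched client to another server.

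**Theorem 8.1.** *Given the bounds $n$ and $m$, a Las Vegas algorithm maintains an explicit maximum matching under adaptively chosen client arrivals in expected total time $(n+m)^{1+o(1)}$. A matched client stays matched, and every run makes $O(n\log^3n)$ reassignments.*

**Proof.** Give each server sink capacity one. A client arrives with sink capacity zero and unit arcs to its servers. Its source capacity is then raised to one. So $k\le2n$, and Theorem 7.1 applies. The flow changes only by augmentations, so matched clients stay matched.

To bound the reassignments, take $D=\lceil m/n\rceil$. A matched server $v$ has $\rho_v=1$ and $\omega_v\ge KD$. By (3), the number of visits to matched servers is at most
$$\Lambda+6y_i/D\le\Lambda+12/(Df_{e_i}).$$
Restart the walk also when it exceeds this second limit. Each attempt still succeeds with probability at least $1/2$, so the time bound is unaffected.

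An augmenting path causes one reassignment for each matched server on it. By Lemma 6.1, the total is $O(n\Lambda+(N/D)\log^2N)$. Since $N=O(nD\log n)$, this is $O(n\log^3n)$. □

If only the size of a maximum matching is required, Theorem 6.1 gives the same time bound deterministically.

## 9. Comparing the Centered Pseudoflow with the Labeling Algorithms

The push-relabel and pseudoflow algorithms exploit monotone changes through labels that never decrease. A label can rise about $n$ times, and each rise pays for a scan of the node's arcs. This is the origin of the product $mn$. Our levels need not be monotone, and the algorithm does not pay for changing them. Monotonicity enters only through the closure values $W(\lambda)$, at logarithmically many values of $\lambda$.

Some form of monotonicity appears to be necessary. Represent a $\nu\times\nu$ Boolean matrix by unit arcs from row nodes to column nodes. With $O(\nu)$ unit changes in either direction, the source and sink capacities can be set to any two Boolean vectors. The maximum flow is then positive exactly when the vector-matrix-vector product is one. Under the online matrix-vector conjecture, $\nu$ such products require $\nu^{3-o(1)}$ time (Henzinger et al. 2015), while $M=O(\nu^2)$.

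A restriction on capacities is also necessary for explicit flows. On a path of $n$ nodes with large capacities, each of $k$ unit increases at the first node alters the flow on the entire path.

In other respects the labeling algorithms remain stronger. They are strongly polynomial, they accept real capacities, and they are practical. Our bounds are amortized, assume polynomially bounded integers, and inherit the large subpolynomial factor of Theorem 2.1. We do not know whether the explicit matching of Theorem 8.1 can be maintained deterministically in almost-linear time.
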